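# Limits of Conditional-Mean ALP Relaxations for Commodity Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nadarajah, Margot, and Secomandi (2015) value commodity storage with relaxed approximate linear programs that retain $k$ futures prices and replace the next one by its conditional mean. Their best model has $k=2$. It is exact for nondegenerate two-factor Black models, and for a fixed number of stages its error vanishes as correlations tend to one. We determine how far these guarantees extend, for the continuous-price versions of these models. The replacement creates a spurious price drift. For $k\ge2$ and volatilities at most $\sigma$, its worst case inflates the expected spot price at stage $n$ and time $T_n$ by the factor $\exp\{\sigma^2T_n(\sqrt{(k-1)n/(12k)}+O(1))\}$, and $k+1$ factors suffice. For $k=1$ the factor is at most $\exp\{\sigma^2T_n/2\}$. We then fix a facility without per-unit trading costs and refine its trading grid. For any feasible inventory schedule that starts and ends empty, we construct three-factor models, with correlations tending to one, in which the two-price greedy policy converges to that schedule, with or without reoptimization. The dual bound diverges in the same models. Using the conditional median, or a two-point distribution with the correct mean, removes the inflation.

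*Keywords:* approximate linear programming; commodity storage; forward curves; worst-case analysis

## 1. Introduction

The value of a storage contract depends on the entire forward curve of the stored commodity. Exact dynamic programming must therefore track one price per remaining maturity, and practical methods keep only a few. Such a method needs a rule for the prices that it omits.

Nadarajah, Margot, and Secomandi (2015; hereinafter NMS) show that an approximate linear program (ALP) based on a look-up table maximizes over the first omitted price, which makes its value function unbounded when prices are continuous. Their relaxations average over this price instead. Averaging with its conditional distribution gives SADP, the spot-price model of Lai et al. (2010). Putting all the weight on its conditional mean gives ADP1, which keeps the spot price, and ADP2, which also keeps the prompt-month price. We write ADP$k$ for the version that keeps $k$ prices.

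NMS support these models with two results. The relaxed value functions are finite (their Proposition 6.1). Their errors vanish as all correlations tend to one, and the error of ADP2 also vanishes at rank-two correlation matrices whose adjacent correlations are not $\pm1$ (their Proposition 6.2). Both results hold the number of stages $N$ fixed. ADP2 performs best in their experiments.

We ask whether these guarantees can be made uniform in $N$, and whether ADP2 degrades gradually when a third factor is present. Both answers are negative. The conditional mean is unbiased for the price that it replaces, but later stages use the logarithm of this price as a predictor. The resulting biases accumulate, and a second retained price can amplify them. Our findings are as follows.

1. **Valuation.** We determine the worst-case bias for every $k$, including its leading constant. For a fixed asset, a flat initial curve, stage length $\Delta$, and volatilities at most $\sigma$, the worst-case valuation error of ADP2 is $\exp\{(1+o(1))\sigma^2\Delta N^{3/2}/\sqrt{24}\}$ at every discount rate. Three factors attain it. The exponent remains of order $N^{3/2}$ when all correlations are at least $1-\varepsilon$, for any fixed $\varepsilon>0$. The error of ADP1 is at most $e^{O(N)}$, and that of SADP is $O(N)$.
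2. **Simple correlation structures.** With a common volatility $\sigma$ and a common correlation $\rho\in(0,1)$, ADP$k$ adds a long-run drift of $k\rho\sigma^2/2$. This drift increases with both $k$ and $\rho$.
3. **Policies and dual bounds.** Fix a facility without per-unit trading costs, a contract term, and an initial curve, and refine the trading grid. Suitable three-factor models with correlations tending to one steer the ADP2 policy to any feasible schedule that starts and ends empty, and make its dual bound diverge. Reoptimization does not prevent this.
4. **Other weights.** The conditional median, or a suitable two-point distribution, never inflates expected prices. With discounting, a bounded initial curve, a fixed stage length, and correlations at least $1-\varepsilon$, the valuation error is then $O(\sqrt\varepsilon)$ uniformly in $N$.

Like §6 of NMS, our analysis uses continuous prices. A finite price lattice would truncate the drift. Our lower bounds concern many stages and do not contradict the propositions or the 24-stage experiments of NMS.

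The closest earlier work is the error analysis of NMS. Secomandi et al. (2015) study misspecified term structure models, whereas our price model is correctly specified. Secomandi (2015) gives theoretical support for reoptimizing practice-based heuristics. Nadarajah and Secomandi (2017) relate ALP relaxations to least squares Monte Carlo, and Soheili et al. (2026) develop a different basis function approximation. We know of no earlier lower bound for the conditional-mean relaxations. The known divergence of approximate value iteration (Tsitsiklis and Van Roy 1996) comes from a fitting step that expands errors. ADP$k$ only averages, which is the stable case of Gordon (1995), and its failure comes from moving the price process.

We use several existing ideas. The bias of iterated point forecasts in nonlinear models is classical (Granger and Newbold 1976, Brown and Mariano 1989). Many small projections can move a vector far while barely shortening it, a device used, for example, by Kopecká and Paszkiewicz (2017). Our two-point weights rely on an inequality of Kearns and Saul (1998).

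Section 2 introduces the models, and §3 identifies the price process behind ADP$k$. We study valuation in §4, policies and dual bounds in §5, and other weights in §6. Section 7 concludes. All proofs are in Appendix A.

## 2. Background Material

This section recalls the storage problem (§2.1) and its approximations (§2.2), following NMS.

### 2.1. Storage and Price Models

Stage $i\in\{0,\dots,N-1\}$ occurs at time $T_i=i\Delta$. The discount factor is $\delta=e^{-r_f\Delta}$, with $r_f\ge0$. Inventory starts at $x_0=0$, stays in $[0,\bar x]$, and satisfies $x_{i+1}=x_i-a_i$, where $C^I\le a_i\le C^W$ and $C^I<0<C^W$. At spot price $s$ the reward is
$$r(a,s)=\begin{cases}(\alpha^Is+c^I)a,&a<0,\\(\alpha^Ws-c^W)a,&a\ge0.\end{cases}$$
The loss coefficients satisfy $0<\alpha^W\le1\le\alpha^I$, and the per-unit costs $c^I,c^W$ are nonnegative. We denote the optimal expected discounted reward by $V_0$.

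Futures prices follow the multimaturity Black (1976) model
$$F_{i,j}=F_{0,j}\exp\{\langle u_j,W(T_i)\rangle-\sigma_j^2T_i/2\},\qquad s_i=F_{i,i}.$$
Here $W$ is a standard vector Brownian motion, whose dimension is the number of *factors*. The *loading* $u_j$ gives the volatility $\sigma_j=|u_j|>0$ and the correlations $\rho_{jl}=\langle u_j,u_l\rangle/(\sigma_j\sigma_l)$, with $|\rho_{jl}|<1$ for $j\ne l$. We write $F_i$ for the stage $i$ curve, put $Z_j=W(T_{j+1})-W(T_j)$, and set $u_j=0$ for $j\ge N$.

### 2.2. ADP$k$ and Its Bounds

Let $F_i^k=(F_{i,i},\dots,F_{i,i+k-1})$, omitting maturities beyond $N-1$, and let $\bar F_{i,i+k}=\mathbb E[F_{i,i+k}\mid F_i^k,F_0]$. ADP$k$ is defined by $\phi_N=0$ and
$$\phi_i(x,F_i^k)=\max_a\Big\{r(a,s_i)+\delta\,\mathbb E\big[\phi_{i+1}(x-a,F_{i+1}^k)\,\big|\,F_{i,i+1},\dots,F_{i,i+k-1},\ F_{i,i+k}=\bar F_{i,i+k}\big]\Big\}.\tag{1}$$
For $k=1$ and $k=2$ these are equations (44) and (45)–(47) of NMS. Each $\phi_i$ is concave in inventory. We abbreviate $\phi_0(0,F_0^k)$ to $\phi_0$.

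The *greedy policy* maximizes $r(a,s_i)+\delta\mathbb E[\phi_{i+1}(x_i-a,F_{i+1}^k)\mid F_i]$ at stage $i$. The *reoptimized greedy policy* first solves (1) again, with stage $i$ as the origin and $F_i$ as the initial curve. The *dual bound* (Brown et al. 2010) is
$$\mathbb E\Big[\max\sum_i\delta^i\big\{r(a_i,s_i)-\mathsf P_i(x_{i+1})\big\}\Big],\qquad \mathsf P_i(x)=\phi_{i+1}(x,F_{i+1}^k)-\mathbb E[\phi_{i+1}(x,F_{i+1}^k)\mid F_i],$$
where the maximum is over feasible action sequences, given the whole price path.

## 3. The Price Process Implied by ADP$k$

This section shows that ADP$k$ solves a storage problem exactly, but for different prices.

Let $P_j$ be the orthogonal projection onto $H_j=\operatorname{span}(u_j,\dots,u_{j+k-1})$. Put $w_j=(I-P_j)u_{j+k}$ and $d_j=|w_j|$. Thus $d_j$ is the volatility of the first omitted price that the retained prices do not explain. Define
$$Y_{j+1}=P_jY_j+\tfrac12T_jw_j+Z_j,\qquad \hat s_n=F_{0,n}\exp\{\langle u_n,Y_n\rangle-\sigma_n^2T_n/2\}.\tag{2}$$

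For a target maturity $n$, let $z_n=u_n$ and $z_j=P_jz_{j+1}$ for $j<n$. Since $H_{j+1}\subseteq H_j+\operatorname{span}(w_j)$, there are numbers $g_j$ with $z_{j+1}-z_j=g_jw_j/d_j$. When $d_j=0$ we take $g_j$ and $w_j/d_j$ to be zero. Our notation suppresses the dependence of $z_j$ and $g_j$ on $n$. By orthogonality,
$$\langle z_{j+1},w_j\rangle=g_jd_j,\qquad g_j^2=|z_{j+1}|^2-|z_j|^2,\qquad\sum_{j<n}g_j^2\le\sigma_n^2.\tag{3}$$
Also, $g_j=0$ for $j>n-k$, and $g_{n-k}=d_{n-k}$ if $n\ge k$.

**Proposition 3.1.** *Start (2) from $Y_i=W(T_i)$. Then $\phi_i(x,F_i^k)$ is the optimal value of operating the asset from stage $i$ and inventory $x$ against the spot prices $\hat s_n$, $n\ge i$. For $i=0$,*
$$\mathbb E[\hat s_n]=F_{0,n}e^{b_n},\qquad b_n=\frac12\sum_{j<n}T_j\,g_j(d_j-g_j).\tag{4}$$

The true expectation is $F_{0,n}$, so $b_n$ is the logarithmic bias. It controls the valuation error. Let $Q=\min\{\bar x,|C^I|,C^W\}$. Buying $Q$ units at stage zero and selling them at stage $n\ge1$ is feasible, and $r(a,s)\le C^Ws$. Hence
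$$Q\big[\delta^n(\alpha^WF_{0,n}e^{b_n}-c^W)-\alpha^Is_0-c^I\big]\le\phi_0\le C^W\sum_j\delta^jF_{0,j}e^{b_j},\qquad 0\le V_0\le C^W\sum_j\delta^jF_{0,j}.\tag{5}$$

## 4. Valuation Error Analysis

We bound the bias for arbitrary correlations in §4.1, for high correlations in §4.2, and for stationary correlations in §4.3.

### 4.1. Arbitrary Correlations

If there are $k$ factors and every $k$ consecutive loadings are independent, then all $d_j$ vanish and ADP$k$ is exact. For $k\ge 2$, one more factor already produces the worst case.

**Proposition 4.1.** *Let $B_k(n)$ be the supremum of $b_n/(\sigma^2T_n)$ over models with volatilities at most $\sigma$.*

*(i) $B_1(n)\le1/2$ for all $n\ge1$, and $B_1(n)\to1/2$.*

*(ii) For $k\ge2$ and all sufficiently large $n$,*
$$\Big|B_k(n)-\sqrt{\frac{(k-1)n}{12k}}\Big|\le1.$$
*The upper bound holds for all $n\ge1$. The lower bound holds with $k+1$ factors and all volatilities equal to $\sigma$.*

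In the construction, every $k$th price is a *carrier*. It nearly copies the previous carrier and has a small exposure to the noise in the prices between them. About $n$ exposures of size $n^{-1/2}$ are compatible with (3), and their contributions to (4) add up to order $\sqrt n$. One of the $k$ table entries must hold the carrier, which explains the factor $(k-1)/k$ and the different behavior of ADP1.

### 4.2. High Correlations

**Proposition 4.2.** *Let $0<\varepsilon\le1$.*

*(i) If volatilities are at most $\sigma$ and $\rho_{j,j+1}\ge1-\varepsilon$ for all $j$, then for every $k$,*
$$b_n\le\sigma^2T_n\min\{\varepsilon n/8,\ \sqrt{\varepsilon n/6}\}.$$

*(ii) For $k=2$ and $n\ge6$, there is a three-factor model with all volatilities $\sigma$ and all correlations at least $1-\varepsilon$ in which*
$$b_n\ge c\,\sigma^2T_n\min\{\varepsilon n,\sqrt{\varepsilon n}\},$$
*where $c>0$ is an absolute constant.*

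The relevant quantity is therefore $\varepsilon n$. With 24 monthly stages, volatilities at most 50%, and adjacent correlations at least 0.95, part (i) gives $b_n<0.07$. For many stages, the two propositions and (5) yield the following.

**Corollary 4.3.** *Fix the asset, $\Delta$, $r_f$, $\sigma$, and a flat initial curve. Let $\mathcal E_k(N)$ be the supremum of $|\phi_0-V_0|$ over models with volatilities at most $\sigma$. Then $\mathcal E_1(N)\le e^{O(N)}$, whereas for $k\ge2$,*
$$\log\mathcal E_k(N)=(1+o(1))\,\sigma^2\Delta\sqrt{\frac{k-1}{12k}}\;N^{3/2}.$$
*For $k=2$ and fixed $\varepsilon>0$, this logarithm remains of order $N^{3/2}$ over three-factor models with all correlations at least $1-\varepsilon$.*

Every valid error bound for ADP2, including bound (48) of NMS, must grow at least this fast in the worst case.

### 4.3. Stationary Correlations

A drift also arises without any tuning of the correlation matrix.

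**Proposition 4.4.** *Suppose that all volatilities equal $\sigma$, that $\rho_{jl}$ depends only on $|j-l|$, and that $k+1$ consecutive loadings are independent. Let $\pi_1,\dots,\pi_k$ be the partial autocorrelations of this correlation sequence. Then*
$$\frac{b_n}{T_n}\to\mu_k:=\frac{\sigma^2}{2}\Big(\prod_{l=1}^k(1+\pi_l)-1\Big).$$
*If all correlations equal $\rho\in(0,1)$, then $\mu_k=k\rho\sigma^2/2$.*

Take a flat initial curve and $r_f>0$. By (5), $V_0$ stays bounded as $N$ grows, whereas $\phi_0$ diverges if $\mu_k>r_f$ and stays bounded if $\mu_k<r_f$. For $\sigma=0.3$, $\rho=0.99$, and $r_f=0.05$, we have $\mu_1\approx0.045$ and $\mu_2\approx0.089$. In this example, adding the prompt-month price turns a bounded valuation into a divergent one.

## 5. Greedy Policies and Dual Bounds

An inaccurate value function can still give good decisions, and NMS judge their models by policies and dual bounds. This section shows that both can fail, even when the contract term and the total variance are fixed.

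Fix a term $T$, a volatility $\sigma>0$, a rate $r_f$, and a continuous positive function $f$ on $[0,T]$. Fix a facility with space $\bar x$, flow rates $R^I,R^W>0$, arbitrary loss coefficients, and $c^I=c^W=0$. Its $N$-stage version has
$$\Delta=T/N,\qquad F_{0,j}=f(T_j),\qquad C^I=-R^I\Delta,\qquad C^W=R^W\Delta.$$
A *schedule* is a Lipschitz function $y:[0,T]\to[0,\bar x]$ with $y(0)=y(T)=0$ and $-R^W\le y'\le R^I$. With $p(t)=e^{-r_ft}f(t)$, its value is
$$v(y)=\int_0^Tr(-y'(t),p(t))\,dt.$$
The intrinsic value is $v^*=\sup_yv(y)$.

**Proposition 5.1.** *In this setting, let $k\ge2$ and let $y$ be any schedule. There are $(k+1)$-factor models, indexed by $N$, with all volatilities equal to $\sigma$ and $\min_{j,l}\rho_{jl}\to1$, such that as $N\to\infty$:*

*(i) $V_0\to v^*$.*

*(ii) Under the ADP$k$ greedy policy, with or without reoptimization and with any tie-breaking rule, $\max_i|x_i-y(T_i)|\to0$ in probability. The limit superior of the value of each policy is at most $v(y)$.*

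*(iii) The ADP$k$ dual bound tends to infinity.*

By part (i), a deterministic plan is asymptotically optimal in these models. Yet ADP2 can be made to forgo the entire storage value, by taking $y=0$, or to buy at the seasonal peak and sell at the trough. The construction places bursts of drift at the times when the policy should switch between injection and withdrawal. Reoptimization discards past drift but recreates the future bursts.

## 6. Weights That Remove the Inflation

This section shows that the inflation can be removed within the NMS framework, without enlarging the table.

At stage $j$, replace $F_{j,j+k}$ by its conditional median times $e^{d_j\xi_j}$, and average the maximum in (1) over $\xi_j$. For $k=1$ this is recursion (40) of NMS with a particular choice of weights. We call the weights *sub-Gaussian* if
$$\mathbb E[e^{g\xi_j}]\le e^{g^2T_j/2}\qquad\text{for all real }g.\tag{6}$$
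A centered normal $\xi_j$ with variance $T_j$ satisfies (6), and gives SADP when $k=1$. The conditional median, $\xi_j=0$, also satisfies (6) and uses a single point, as ADP$k$ does. The conditional mean corresponds to $\xi_j=T_jd_j/2$, which violates (6) when $T_jd_j>0$.

**Proposition 6.1.** *Let $\tilde\phi_0$ be the initial value computed with sub-Gaussian weights and any $k\ge1$.*

*(i) The implied expected spot price at each stage $n$ is at most $F_{0,n}$. Hence $0\le\tilde\phi_0\le C^W\sum_n\delta^nF_{0,n}$.*

*(ii) If volatilities are at most $\sigma$ and all correlations are at least $1-\varepsilon$, with $0<\varepsilon\le1$, then*
$$|\tilde\phi_0-V_0|\le11\,\sigma\sqrt{\varepsilon\Delta}\,\max\{\alpha^I|C^I|,C^W\}\sum_nn\,\delta^nF_{0,n}.$$

*(iii) In the models constructed for Proposition 5.1, $\tilde\phi_0\to v^*$.*

*(iv) Let $h\ge0$ solve $h\tanh(h/2)=T_jd_j^2/2$. The weights $1/(1+e^{\pm h})$ on the two prices $\bar F_{j,j+k}e^{\pm h}$ are sub-Gaussian and have mean $\bar F_{j,j+k}$.*

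The only one-point weights with the correct mean are those of ADP$k$. Two points are thus necessary and sufficient to preserve the conditional mean and exclude inflation in every model.

## 7. Conclusions

The guarantees for the conditional-mean ALP relaxations cannot be made uniform in the number of stages. ADP2 is exact with two nondegenerate factors, but with three its worst-case valuation error far exceeds those of the spot-price models. On fine trading grids, high correlations protect neither its policies nor its dual bound. A change of weights removes the inflation. We have proved valuation guarantees for the modified weights, but not guarantees for their policies or dual bounds. The size of these effects in calibrated daily models remains to be measured.

## Appendix A. Proofs

**Proof of Proposition 3.1.** The retained prices at stage $j$ carry the same information as $P_jW(T_j)$. The variable $\langle w_j,W(T_j)\rangle$ is independent of them and is centered normal with variance $T_jd_j^2$. Since $\langle u_{j+k},w_j\rangle=d_j^2$,
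$$\bar F_{j,j+k}=F_{0,j+k}\exp\{\langle u_{j+k},P_jW(T_j)+\tfrac12T_jw_j\rangle-\sigma_{j+k}^2T_j/2\}.$$
Replacing $W(T_j)$ by $P_jW(T_j)+T_jw_j/2$ therefore leaves the retained prices unchanged and sets the next price to its conditional mean. Adding $Z_j$ performs the transition in (1). So (1) is the Bellman recursion for the prices (2).

By (2) and (3), $\langle z_{j+1},Y_{j+1}\rangle=\langle z_j,Y_j\rangle+\langle z_{j+1},Z_j\rangle+T_jg_jd_j/2$. Summing gives
$$\langle u_n,Y_n\rangle=\langle z_i,Y_i\rangle+\sum_{j=i}^{n-1}\big(\langle z_{j+1},Z_j\rangle+\tfrac12T_jg_jd_j\big).\tag{A1}$$
For $i=0$ this variable is normal, with variance $\Delta\sum_{j<n}|z_{j+1}|^2=\sigma_n^2T_n-\sum_{j<n}T_jg_j^2$. The formula for a lognormal mean gives (4). □

Lemma A.1 shows that $k$ consecutive large residuals must shorten $z_j$. Lemma A.2 provides our examples.

**Lemma A.1.** *If volatilities are at most $\sigma$ and $0\le l\le n-k$, then*
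$$|z_{l+k}|^2\prod_{j=l}^{l+k-1}\frac{d_j^2}{\sigma^2}\le\sum_{j=l}^{l+k-1}g_j^2.$$

**Proof.** We may assume that these $d_j$ are positive. Running the projections from an arbitrary $z\in H_{l+k}$ defines a linear map $L:H_{l+k}\to\mathbb R^k$, $Lz=(g_l,\dots,g_{l+k-1})$. As in (3), $|Lz|\le|z|$.

For $l\le j<l+k$, the vector $u_{j+k}$ lies in $H_{j+1},\dots,H_{l+k}$. Hence coordinate $j$ of $Lu_{j+k}$ is $d_j$, and its later coordinates vanish. These $k$ images form a triangular matrix with determinant $\prod_jd_j$. The vectors $u_{j+k}$ are therefore a basis of $H_{l+k}$, and they span a volume of at most $\sigma^k$. So $|\det L|\ge\prod_j(d_j/\sigma)$. All singular values of $L$ are at most one, so the smallest is at least $|\det L|$. Apply this to $z_{l+k}$. □

We now construct loadings of length $\sigma$ in $\mathbb R^{k+1}$, for $k\ge2$. Choose an integer $m_0\in(-k,0]$ and call $m_0,m_0+k,\dots$ the *carriers*. Choose $u_{m_0}$, an angle $\beta\in(0,\pi/2]$, and, for each carrier $m$, an angle $\gamma_m\in(-\pi/2,\pi/2)$ with $\sqrt{k-1}\,|\tan\gamma_m|<\tan\beta$. For each carrier $m$ in turn, set
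$$u_l=u_m\cos\beta+\sigma e_l\sin\beta\quad(m<l<m+k),\qquad u_{m+k}=u_m\cos\gamma_m+\frac{\sigma\sin\gamma_m}{\sqrt{k-1}}\sum_{m<l<m+k}e_l.\tag{A2}$$
Here $e_l$ is any unit vector orthogonal to those of $u_{l-k},\dots,u_{l-1}$ that are defined. Its sign is free. The vectors $u_m/\sigma,e_{m+1},\dots,e_{m+k-1}$ are orthonormal, so all loadings have length $\sigma$. We keep the maturities $0,\dots,N-1$.

**Lemma A.2.** *In (A2), every $k$ consecutive loadings are independent. Given $n$, let $m^*$ be the last carrier not exceeding $n$. Put $\kappa=1$ if $n=m^*$, and $\kappa=\cos\beta$ otherwise. If $m<m^*$ is a carrier, $j\ge0$, and $m-k<j<m$, then*
$$d_j=\sigma\sin\beta,\qquad g_j=\frac{\sigma A_m\sin\gamma_m}{\sqrt{k-1}},\qquad A_m=\kappa\prod_{\text{carriers }m'\in(m,m^*)}\cos\gamma_{m'}.$$
*All other $g_j$ vanish, except possibly $g_{n-k}=d_{n-k}\le\sigma\sin\beta$.*

**Proof.** A noncarrier $l$ has residual $w_{l-k}=\sigma e_l\sin\beta$. A carrier lies in the span of its $k$ predecessors and has residual zero. Comparing coefficients in (A2), $u_{m+k}$ lies in the span of its $k-1$ predecessors only if $\tan\beta=\sqrt{k-1}\tan\gamma_m$, which is excluded. Each loading is thus outside the span of its $k-1$ predecessors, which proves independence.

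The projections remove from $u_n$ its components along the vectors $e_l$, $l\le n$, in decreasing order of $l$. Those with $l>m^*$ reduce $u_n$ to $\kappa u_{m^*}$. By (A2), each earlier group then turns $A_mu_{m+k}$ into $A_mu_m\cos\gamma_m$, by removing $k-1$ components of the stated size. □

Two loadings in (A2) could be parallel, which §2.1 excludes. By the independence in Lemma A.2, for fixed $N$ all $z_j$, $w_j$, and $b_n$ are continuous in the loadings near (A2). An arbitrarily small perturbation on the sphere of radius $\sigma$ removes parallel pairs. The estimates below are asymptotic or have slack, so they survive this perturbation.

**Proof of Proposition 4.1.** (i) Write $\ell_j=|z_j|\le\sigma$. If $\ell_{j+1}=0$, then $g_j=0$. Otherwise Lemma A.1 gives $d_j\le\sigma|g_j|/\ell_{j+1}$, so
$$g_j(d_j-g_j)\le(\ell_{j+1}^2-\ell_j^2)\Big(\frac{\sigma}{\ell_{j+1}}-1\Big)\le\int_{\ell_j}^{\ell_{j+1}}2(\sigma-t)\,dt.$$
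These integrals are nonnegative and sum to at most $\sigma^2$. Thus $b_n\le\sigma^2T_n/2$. The limit follows from Proposition 4.4 by letting $\rho\uparrow1$.

(ii) *Upper bound.* Indices $j\ge n-k$ contribute nothing to (4). Split the others into the blocks
$$I_m=\{j\ge0:\ n-(m+1)k\le j<n-mk\},\qquad m\ge1,$$
and put $G_m^2=\sum_{j\in I_m}g_j^2$. Numbers $t_1,\dots,t_k\in[0,1]$ satisfy $\sum_j t_j\le k-1+\prod_j t_j$. For a full block that starts at $l$ and has $G_m>0$, this fact, Lemma A.1, and the Cauchy–Schwarz inequality give
$$\sum_{j\in I_m}|g_j|d_j\le\sigma G_m\sqrt{k-1+G_m^2/\ell_{l+k}^2}\le\sigma G_m\sqrt{k-1}+2\sigma(\ell_{l+k}-\ell_l).$$
The last step uses $G_m^2=\ell_{l+k}^2-\ell_l^2$. For an incomplete block the sum is at most $\sigma G_m\sqrt{k-1}$.

On $I_m$ we have $T_j\le(n-mk)\Delta$. Moreover, $\sum_m((n-mk)^+)^2\le n^3/(3k)$ and $\sum_mG_m^2\le\sigma^2$. Applying Cauchy–Schwarz again yields
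$$2b_n\le\sigma^2T_n\sqrt{(k-1)n/(3k)}+2\sigma^2T_n.$$

*Lower bound.* Use (A2) with $\beta=\pi/2$ and with $n$ a carrier. For carriers $m<n$ let
$$t_m=(m-k)^+,\qquad S_m^2=1+\sum_{\text{carriers }m'\le m}t_{m'}^2,\qquad\sin\gamma_m=t_m/S_m,$$
and put $S=S_{n-k}$. The cosines telescope, so $A_m\sin\gamma_m=t_m/S$. The indices associated with carrier $m$ in Lemma A.2 have $T_j\ge t_m\Delta$. Using (3) for the negative terms in (4),
$$2b_n\ge\sigma^2\Delta\sqrt{k-1}\,\frac{S^2-1}{S}-\sigma^2T_n.$$
Since $S^2\ge(n-2k)^3/(3k)$, we obtain $b_n/(\sigma^2T_n)\ge\sqrt{(k-1)n/(12k)}-1/2-o(1)$. □

**Proof of Proposition 4.2.** (i) Because $u_{j+k-1}\in H_j$, we have $d_j^2\le2\varepsilon\sigma^2$. The first bound follows from $g_j(d_j-g_j)\le d_j^2/4$ and $\sum_{j<n}T_j\le nT_n/2$. The second follows from Cauchy–Schwarz, (3), and $\sum_{j<n}T_j^2\le nT_n^2/3$.

(ii) Use (A2) with $k=2$, with $n$ a carrier, and with
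$$\beta=\sqrt\varepsilon/3,\qquad\gamma_m=\gamma,\qquad\sin\gamma=\min\{\tfrac14\sin\beta,\ n^{-1/2}\}.$$
Then $\gamma\le\beta/4$. For a carrier $m$, write $u=u_m/\sigma$, $e=e_{m+1}$, and $e'=u\times e$, and choose $e_{m+3}=e'$. From one carrier to the next, the frame $(u,e,e')$ becomes
$$(u\cos\gamma+e\sin\gamma,\quad e',\quad u\sin\gamma-e\cos\gamma).$$
Substitution shows that $u+(e+e')\tan(\gamma/2)$ is the same vector for every carrier. Its angle with $u$ is $\arctan(\sqrt2\tan(\gamma/2))\le\gamma$. All loadings are therefore within angle $\beta+\gamma$ of this vector, and all correlations are at least $\cos3\beta\ge1-\varepsilon/2$.

In Lemma A.2, $A_m\ge(1-1/n)^{n/2}\ge1/2$. For $j=n-3,n-5,\dots$, it follows that $g_j(d_j-g_j)\ge\frac38\sigma^2\sin\beta\sin\gamma$. These indices sum to at least $(n-3)^2/4\ge n^2/16$, and the other terms of (4) vanish. Hence
$$b_n\ge\tfrac3{256}\,\sigma^2T_n\,n\sin\beta\sin\gamma.$$
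The claim follows from $\sin\beta\ge\sqrt\varepsilon/4$. □

**Proof of Corollary 4.3.** By (5), $V_0=O(N)$ and $|\phi_0-V_0|\le O(N)\exp\{\max_nb_n^+\}$. Also, $\phi_0\ge\exp\{b_{N-1}-O(N)\}-O(1)$. Insert Propositions 4.1 and 4.2. □

**Proof of Proposition 4.4.** By stationarity, $d_j=d$ and $P_ju_{j+k}=\sum_{l=1}^ka_lu_{j+k-l}$ for $j\le n-k$, where the $a_l$ are the Yule–Walker coefficients. Put $a(t)=1-\sum_la_lt^l$ and $1/a(t)=\sum_{h\ge0}\psi_ht^h$. Passing from $z_{j+1}$ to $z_j$ substitutes $P_ju_{j+k}$ for $u_{j+k}$, so $g_j=d\,\psi_{n-k-j}$.

We use two standard facts (Brockwell and Davis 1991, §§5.2 and 8.1). First, the Yule–Walker autoregression is causal and reproduces the given variance. Thus $\psi_h$ decays geometrically and $d^2\sum_h\psi_h^2=\sigma^2$. Second, the Durbin–Levinson recursion gives $d^2=\sigma^2\prod_l(1-\pi_l^2)$ and $a(1)=\prod_l(1-\pi_l)$. Dominated convergence in (4) now yields
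$$b_n/T_n\to\tfrac12\big(d^2/a(1)-\sigma^2\big)=\mu_k.$$
With a common correlation, $\pi_l=\rho/(1+(l-1)\rho)$, so $\prod_l(1+\pi_l)=1+k\rho$. □

**Proof of Proposition 5.1.** In Steps 1–4 we assume that $y$ is a *zigzag*. This means that there are times $0=t_0<\dots<t_{2L}=T$ such that on the piece $[t_{l-1},t_l)$ we have $y'=R^I$ for odd $l$ and $y'=-R^W$ for even $l$. Write $y_i=y(T_i)$, and let $p_-$ and $p_+$ be the minimum and maximum of $p$.

*Step 1: The models.* Fix $\eta\in(0,t_1)$, and fix $\Lambda$ so large that
$$\lambda^+:=\alpha^Wp_-e^\Lambda\ge2\alpha^Ip_+.$$
Then $\lambda^-:=\alpha^Ip_+e^{-\Lambda}\le\alpha^Wp_-/2$. Choose $\Gamma_1,\dots,\Gamma_{2L-1}$, positive for odd indices and negative for even ones, with
$$\eta|\Gamma_l|\ge\Lambda+T\sum_{l'<l}|\Gamma_{l'}|.\tag{A3}$$
These quantities stay fixed as $N\to\infty$.

Use (A2) with $m_0=0$ and $\beta=N^{-1/8}$. Let $K=\lfloor\sqrt N\rfloor$. For the first $K$ carriers after each switching time $t_l$, $1\le l<2L$, set
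$$\sin\gamma_m=\frac{2\Gamma_l}{\sigma^2\sqrt{k-1}\,K\sin\beta}.$$
Set all other $\gamma_m$ to zero. Both $\max_m|\gamma_m|/\beta$ and $\sum_m\gamma_m^2$ are $O(N^{-1/4})$. The angles are thus admissible for large $N$, and $A_m\to1$ uniformly.

Choose the signs in (A2) so that $\langle e_l,u_0\rangle\sin\gamma_m\ge0$. Then $\langle u_{m+k},u_0\rangle\ge\langle u_m,u_0\rangle\cos\gamma_m$, so the carriers converge uniformly to $u_0$. By the description of the projections in Lemma A.2,
$$\max_n\max_{j\le n}|z_j-u_0|\to0.\tag{A4}$$
Taking $j=n$ shows that all correlations tend to one.

Call a stage *regular* if its time is at least $C_0N^{-1/2}$ from every switching time, for a sufficiently large constant $C_0$. Only $O(\sqrt N)$ stages are not regular. For $\theta\in[0,T]$ and regular $i<n$, Lemma A.2 gives, uniformly,
$$D_{i,n}(\theta):=\frac12\sum_{i<j<n}(T_j-\theta)g_jd_j=\sum_{l:\,T_i<t_l\le T_n}(t_l-\theta)\Gamma_l+o(1).\tag{A5}$$
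For all other pairs, both sums are $O(1)$.

*Step 2: Continuation values.* Fix a stage $i$ and put $\tau=T_i$. Let $\theta=0$ without reoptimization and $\theta=\tau$ with it. The policy maximizes $\delta^ir(a,s_i)+\Psi_i(x_i-a)$, where $\Psi_i$ is its concave continuation value, discounted to time zero. By Proposition 3.1 and (A1), $\Psi_i$ is the optimal conditional expected value from stage $i+1$ against the discounted prices
$$\delta^n\hat s_n=p(T_n)\exp\Big\{\langle\zeta,W(\tau)\rangle+\sum_{j=i}^{n-1}\langle z_{j+1},Z_j\rangle-\frac{\sigma^2T_n}2+D_{i,n}(\theta)\Big\}.$$
Here $\zeta=z_{i+1}$ without reoptimization and $\zeta=u_n$ with it. Define
$$B(t)=\langle u_0,W(t)\rangle/\sigma,\qquad M(t)=e^{\sigma B(t)-\sigma^2t/2},\qquad q(t)=p(t)\exp\Big\{\sum_{l:\,\tau<t_l\le t}(t_l-\theta)\Gamma_l\Big\}\quad(\tau\le t<T).$$

By (A4) and (A5), the logarithms of $\delta^n\hat s_n$ and $q(T_n)M(T_n)$ differ by three terms. The first is $o(1)|W(\tau)|$. The second is centered normal with variance $o(1)$ and is independent of the history up to $\tau$. The third is deterministic and bounded, and is $o(1)$ for regular $i$ and $n$.

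Let $J_i(x)$ be the maximum of $\sum_{n>i}r(a_n,q(T_n))$ over feasible deterministic actions from inventory $x$. Rewards are homogeneous in price and $M$ is a martingale. Hence the optimal value at stage $i+1$ against the prices $q(T_n)M(T_n)$ is $M(T_{i+1})J_i(x)$. Each action is $O(\Delta)$, so changing prices changes an optimal value by at most $O(\Delta)$ times the sum of the conditional expected absolute price differences. This has two consequences.

(a) For each fixed $\bar w$, we have $\Psi_i(x)=M(\tau)J_i(x)+o(1)$, uniformly over $x$, regular $i$, and $|W(\tau)|\le\bar w$.

(b) For $\theta=0$, the $L^2$ norm of $\delta^{i+1}\phi_{i+1}(x,F_{i+1}^k)-M(T_{i+1})J_i(x)$ is uniformly $o(1)$ for regular $i$, and uniformly bounded for all $i$.

Now suppose that $\theta=0$, or that $\tau$ is at least $\eta$ from every switching time. Then $t_l-\theta\ge\eta$ for all $t_l>\tau$. By (A3), $q\ge pe^\Lambda$ on later withdrawal pieces and $q\le pe^{-\Lambda}$ on later injection pieces. On the current piece, $q=p$.

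Let $\lambda=\lambda^+$ if the current piece is an injection piece, and $\lambda=\lambda^-$ otherwise. From time $\tau$ on, $\alpha^Iq\le\lambda$ on injection pieces and $\alpha^Wq\ge\lambda$ on withdrawal pieces. Feasible actions from inventory $x$ sum to at most $x$, so
$$J_i(x)\le\lambda x+\sum_{n>i}\max_{C^I\le a\le C^W}\{r(a,q(T_n))-\lambda a\}.$$
The actions $y_n-y_{n+1}$ sum to $y_{i+1}$ and attain these maxima in all but at most $2L$ stages. Therefore
$$J_i(x)\le J_i(y_{i+1})+\lambda(x-y_{i+1})+o(1).\tag{A6}$$

*Step 3: The inventory follows $y$.* Work on the event $\max_{t\le T}|W(t)|\le\bar w$. On it, $M$ is bounded away from zero and $\delta^is_i=p(\tau)M(\tau)+o(1)$ uniformly. Let $N$ be large, and let $\tau$ be at least $\eta$ from every switching time.

Consider an injection piece. If $y_{i+1}\ge\eta$, then (a) and (A6) give
$$\Psi_i(y_{i+1})-\Psi_i(y_{i+1}-\eta)\ge M(\tau)\lambda^+\eta-o(1)>\alpha^I\delta^is_i\,\eta.$$
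By concavity, every slope of $\Psi_i$ to the left of $y_{i+1}-\eta$ exceeds the discounted purchase cost. Every greedy action thus satisfies
$$x_{i+1}\ge\min\{x_i+R^I\Delta,\ y_{i+1}-\eta\}.$$
This inequality is trivial if $y_{i+1}<\eta$. Since $y$ rises at the maximal rate, we also have $x_{i+1}-y_{i+1}\le x_i-y_i$. Together these give
$$|x_{i+1}-y_{i+1}|\le\max\{|x_i-y_i|,\eta\}.\tag{A7}$$

On a withdrawal piece, the same argument with $\lambda^-$ shows that the slopes to the right of $y_{i+1}+\eta$ are below $\alpha^W\delta^is_i$. Hence $x_{i+1}\le\max\{x_i-R^W\Delta,\ y_{i+1}+\eta\}$, and (A7) holds again.

The remaining stages occupy a time of at most $4L\eta$, during which $|x_i-y_i|$ grows at a rate of at most $R^I+R^W$. Since $\bar w$ is arbitrary, with probability tending to one both policies satisfy
$$\max_i|x_i-y_i|\le\eta+4L\eta(R^I+R^W).\tag{A8}$$

*Step 4: The dual bound.* Take $\theta=0$. Let
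$$\omega=\frac1{\sigma T},\qquad U=\frac{1-\sin(\omega B(T))}2\in[0,1].$$
The conditional expectation of $U$ given $W$ up to time $T_i$ is
$$U_i=\tfrac12\big(1-e^{-\omega^2(T-T_i)/2}\sin(\omega B(T_i))\big).$$

The pathwise maximum in the dual bound is at least $U$ times the penalized reward of $y$ plus $1-U$ times that of doing nothing. The penalized reward of doing nothing has mean zero. The expected absolute unpenalized reward of $y$ is at most a constant $C_1$ that does not depend on $\Lambda$ or $N$. Put $h_i=\delta^i[\phi_i(y_i,F_i^k)-\phi_i(0,F_i^k)]$, which is a function of $W(T_i)$. The dual bound is then at least
$$-C_1-\delta^{-1}\sum_i\mathbb E[h_{i+1}(U_{i+1}-U_i)]=-C_1-\delta^{-1}\sum_i\mathbb E[h_{i+1}\chi_i],\tag{A9}$$
where $\chi_i=\mathbb E[U_{i+1}-U_i\mid W(T_{i+1})]$.

Given $W(T_{i+1})$, the variable $B(T_i)$ is normal with mean $iB(T_{i+1})/(i+1)$ and variance at most $\Delta$. Hence $|\chi_i|=O(\Delta+|B(T_{i+1})|/(i+1))$ and $\|\chi_i\|_2=O(\Delta/\sqrt{T_{i+1}})$. These norms have a bounded sum, and their sum over the stages that are not regular is $o(1)$. By (b) and Cauchy–Schwarz, replacing $h_{i+1}$ by $M(T_{i+1})[J_i(y_{i+1})-J_i(0)]$ changes (A9) by $o(1)$.

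A Gaussian integral gives $\mathbb E[M(T_i)U_i]=\frac12(1-e^{-\omega^2T/2}\sin(T_i/T))$. Therefore
$$-\mathbb E[M(T_{i+1})\chi_i]=\tfrac12e^{-\omega^2T/2}\big(\sin(T_{i+1}/T)-\sin(T_i/T)\big)\in[c_1\Delta,\ \Delta/T],$$
where $c_1>0$ depends only on $\sigma$ and $T$. By (A6), $J_i(y_{i+1})-J_i(0)$ is always at least $-o(1)$, and on injection pieces it is at least $\lambda^+y_{i+1}-o(1)$. The limit inferior of the dual bound is thus at least
$$-C_1+c_1\lambda^+\int_0^{t_1}y(t)\,dt,\tag{A10}$$
which tends to infinity with $\Lambda$.

*Step 5: General schedules and values.* Every schedule is a uniform limit of zigzags. To see this, divide $[0,T]$ into intervals of a small length $\ell$ and multiply the schedule by $1-R^I\ell/\bar x$. On each interval, join the endpoint values by full injection followed by full withdrawal. The result stays in $[0,\bar x]$ and is within $O(\ell)$ of the schedule.

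For each integer $\nu\ge1$, choose a zigzag within $1/\nu$ of $y$. Choose $\eta$ so that the bound (A8) is below $1/\nu$, and $\Lambda$ so that (A10) exceeds $\nu$. Choose $N_\nu>N_{\nu-1}$ so that, for $N\ge N_\nu$, the maximum in (A4) is below $1/\nu$, (A8) holds with probability at least $1-1/\nu$, and the dual bound exceeds $\nu$. Use the $\nu$th construction for $N_\nu\le N<N_{\nu+1}$. The resulting sequence satisfies (A4), part (iii), and the convergence of inventories in part (ii).

By (A4), $\max_i\mathbb E|\delta^is_i-p(T_i)M(T_i)|\to0$. Extend $v$ by the same formula to paths that need not end empty. Uniformly over policies, the value of a policy with interpolated inventory path $x(\cdot)$ is
$$\mathbb E\Big[\sum_iM(T_i)\,r(a_i,p(T_i))\Big]+o(1)=\mathbb E[M(T)\,v(x)]+o(1).\tag{A11}$$

Replacing $x(t)$ by $\min\{x(t),R^W(T-t)\}$ gives a schedule and does not decrease $v$. So $v(x)\le v^*$. Conversely, by the concavity of $r(\cdot,s)$, following any fixed schedule on the grid earns at least its value minus $o(1)$. This proves (i).

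Finally, $v(x)$ is the infimum of $-\int_0^T\lambda(t)x'(t)\,dt$ over measurable functions with $\alpha^Wp\le\lambda\le\alpha^Ip$. Each such integral is continuous under uniform convergence of paths with bounded slopes. So $v$ is bounded and upper semicontinuous, and (A11) gives the bound on policy values in (ii). □

**Proof of Proposition 6.1.** Take the $\xi_j$ independent of each other and of $W$, with $\xi_j$ observed at stage $j$. The proof of Proposition 3.1 applies with $\xi_jw_j/d_j$ in place of $T_jw_j/2$. Thus $\tilde\phi_0$ is the optimal value against the prices
$$\tilde s_n=F_{0,n}\exp\Big\{\sum_{j<n}\big(\langle z_{j+1},Z_j\rangle+g_j\xi_j\big)-\sigma_n^2T_n/2\Big\}.$$

(i) The Brownian sum has variance $\sigma_n^2T_n-\sum_jT_jg_j^2$. Hence (6) gives $\mathbb E[\tilde s_n]\le F_{0,n}$.

(ii) Both $V_0$ and $\tilde\phi_0$ are optimal values over policies adapted to $(W,\xi)$. It therefore suffices to prove $\mathbb E|s_n-\tilde s_n|\le11F_{0,n}\sqrt t$, where $t=\varepsilon n\sigma^2T_n$.

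Put $S_j=\sigma_n^2-|z_j|^2$ and $m_j=\langle u_n-z_j,u_n\rangle$. Since $u_j\in H_j$, we have $|(I-P_j)u_n|\le\sigma\sqrt{2\varepsilon}$. The increment $z_{j+1}-z_j$ is orthogonal to $H_j$ and has length $|g_j|$. Summing and using Cauchy–Schwarz gives $m_j\le\sigma\sqrt{2\varepsilon nS_j}$. Because $0\le|u_n-z_j|^2=2m_j-S_j$, it follows that
$$S_j\le8\varepsilon n\sigma^2,\qquad m_j\le4\varepsilon n\sigma^2,\qquad|u_n-z_j|^2\le2\varepsilon n\sigma^2.\tag{A12}$$

Let $X=\log(s_n/\tilde s_n)=\sum_{j<n}(\langle u_n-z_{j+1},Z_j\rangle-g_j\xi_j)$. Let $\mathbb E'$ denote expectation under the measure with density $s_n/F_{0,n}$. This measure gives each $Z_j$, $j<n$, the mean $\Delta u_n$ and leaves the $\xi_j$ unchanged. By (6), $\xi_j$ has mean zero and variance at most $T_j$. By (A12), $X$ then has mean at most $4t$ and variance at most $10t$. Using part (i),
$$\mathbb E|s_n-\tilde s_n|\le2\,\mathbb E(s_n-\tilde s_n)^+=2F_{0,n}\,\mathbb E'(1-e^{-X})^+\le2F_{0,n}\min\{1,\ 4t+\sqrt{10t}\}\le11F_{0,n}\sqrt t.$$

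(iii) By (A4), the three left-hand sides in (A12) tend to zero uniformly. The preceding argument gives $\max_n\mathbb E|s_n-\tilde s_n|\to0$. Total traded volume is bounded, so $\tilde\phi_0-V_0\to0$.

(iv) The case $h=0$ is immediate. Otherwise put $\pi=1/(1+e^h)$. The mean is preserved because $\pi e^h+(1-\pi)e^{-h}=1$. The conditional mean is $e^{T_jd_j^2/2}$ times the conditional median, and $1-2\pi=\tanh(h/2)$. Hence $d_j\xi_j=2h(b-\pi)$ for a Bernoulli variable $b$ with mean $\pi$.

The inequality of Kearns and Saul (1998; see Berend and Kontorovich 2013 for a proof) states that, for all real $t$,
$$\log\mathbb E[e^{t(b-\pi)}]\le\frac{(1-2\pi)\,t^2}{4\log((1-\pi)/\pi)}.$$
At $t=2hg/d_j$, its right-hand side is $g^2h\tanh(h/2)/d_j^2=g^2T_j/2$. This is (6). □
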